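# Are Large Spurious Correlations Normal? A Limit Law and Bootstrap Theory for Best Subsets of Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can the best $s$ of $p$ covariates fit an unrelated response in a sample of size $n$? Fan, Shao and Zhou approximated the distribution of this maximum spurious correlation under conditions that force it to vanish. We find its limit law when $s$, $p$ and $n$ grow proportionally, with $\lim s/n<1$. The covariates are Gaussian and form independent, identically distributed blocks of a fixed size. The response is independent of them and may have any nondegenerate distribution. We prove that the correlation is asymptotically normal around its mean, on the scale $n^{-1/2}$, and that a corrected multiplier bootstrap estimates its law consistently. For Gaussian covariates with an arbitrary covariance matrix, we show that the bootstrap distribution function has pointwise mean squared error $O(\{s\log(ep/s)+\log n\}/n)$. This rate is minimax optimal when $s=1$ and $\log n\ll\log p\ll n$.

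*Keywords:* best subset selection, spurious correlation, central limit theorem, bootstrap, spin glass.

## 1. Introduction

A search through many covariates can return a good fit even when none of them is related to the response. To judge a reported fit, one needs to know what the search could have extracted from noise. For a sample of size $n$ on a $p$-dimensional covariate $\mathbf X$ and an independent response $\varepsilon$, the natural benchmark is the maximum spurious correlation

$$
\hat R_n=\hat R_n(s,p)=\max_{|\alpha|_0\le s}\widehat{\mathrm{corr}}_n(\varepsilon,\alpha^{\mathrm T}\mathbf X).\tag{1.1}
$$

Its square is the null $R^2$ of best subset regression. Approximations to its distribution were already sought by Diehr and Hoflin (1974) and Rencher and Pun (1980).

Fan, Shao and Zhou (2018) showed, for sub-Gaussian data, that $\sqrt n\hat R_n$ is close in law to the supremum of a Gaussian process and that a multiplier bootstrap estimates this law. Their theory requires $s\log(pn)=o(n^{1/7})$, so that $\hat R_n\to0$. The benchmark matters most, however, when it is large. In their gene expression example, the estimated null median rises from $0.56$ at $s=2$ to $0.995$ at $s=25$. What is the distribution of a spurious correlation that does not vanish? How far can the bootstrap be trusted?

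For $s=1$ and independent covariates, the first question belongs to extreme value theory; see Cai and Jiang (2012), Fan, Guo and Hao (2012) and Cai, Fan and Jiang (2013). Gaussian approximation of maxima is now known at nearly optimal rates without covariance restrictions [Chernozhukov et al. (2026)]. That route cannot reach large correlations: even for $s=1$ and Gaussian data, the approximation fails once $\log p\asymp\sqrt n$.

When $s$, $p$ and $n$ are proportional, (1.1) is the ground state of a spin glass. Nakanishi-Ohno et al. (2016) studied its leading order by the replica method. Leading-order limits have recently been proved for related problems, including perceptrons [OpenAI (2026); see also Chen and Mourrat (2026)] and extreme principal minors [Dong et al. (2026)]. A test needs the fluctuations as well. For mixed spin models in an external field, Chen, Dey and Panchenko (2017) and Chen, Handschy and Lerman (2018) derived Gaussian fluctuations from disorder chaos and the Parisi formula. We know of no corresponding result for best subset regression.

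We prove that $\hat R_n$ is asymptotically normal in the proportional regime and that the bootstrap is consistent there. The covariates are Gaussian, and are either independent or arranged in i.i.d. blocks of a fixed size. The main difficulty is that several macroscopically different families of solutions might tie for the optimum. The limit could then be a maximum of normal variables. We exclude this without evaluating the optimum, in three steps.

1. We prove a product inequality for the minimum of a Gaussian matrix over arbitrary subsets of the sphere. It uses interpolation in the manner of Guerra and Toninelli (2002) and Bayati, Gamarnik and Tetali (2013). As in the perceptron literature, the cost of one row is evaluated on Ruelle cascades [Panchenko (2013)].
2. The inequality makes the limiting optimum quasi-concave in the *law* of the marginal scores. The optimum is also convex in the scores themselves. These two properties force differentiability, and hence a law of large numbers for the selected coefficients.
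3. We compute the Hermite coefficients of smooth functions of the optimum by removing the leaves of a tree one at a time. Stein's identity follows.

The dominance of trees in such expansions is familiar from the analysis of message passing [Bayati, Lelarge and Montanari (2015), Montanari and Wein (2022), Jones and Pesenti (2024)]. Combining Hermite expansions with Stein's identity follows Nourdin and Peccati (2009).

A separate geometric argument treats Gaussian covariates with any covariance matrix. It gives bootstrap consistency whenever $s\log(ep/s)=o(n)$. We do not treat non-Gaussian designs, and we obtain no limit law when $p/n\to\infty$.

Section 2 gives the conditions and notation. Section 3 states the results for the proportional regime, and Section 4 those for arbitrary covariance matrices. Section 5 gives two applications. All proofs are in Section 6.

## 2. The statistic, conditions, and notation

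Let $\mathbb X$ be the $n\times p$ design matrix and $\boldsymbol\varepsilon\in\mathbb R^n$ the response. Throughout, $n\ge4$ and $1\le s\le p$.

**Condition 2.1.** The rows of $\mathbb X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\ne0$. The vector $\boldsymbol\varepsilon$ is independent of $\mathbb X$, and almost surely its coordinates are not all equal.

**Condition 2.2.** We have $p/n\to\gamma\in(0,\infty)$ and $s/n\to\rho\in(0,1)$. Moreover, $\Sigma=\mathrm{diag}(\Sigma_0,\dots,\Sigma_0)$ consists of $N=p/q$ copies of a fixed positive definite $q\times q$ matrix $\Sigma_0$.

No moments of $\boldsymbol\varepsilon$ are required. Independent covariates correspond to $q=1$.

Put $m=n-2$, and let $T$ be the set of unit vectors of the form $\Sigma^{1/2}\alpha$ with $|\alpha|_0\le s$. Identify the centered vectors in $\mathbb R^n$ with $\mathbb R^{m+1}$. Then

$$
\hat R_n=R(X,y):=\max_{x\in T}\frac{y\cdot Xx}{|Xx|},\tag{2.1}
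$$

where $X$ is an $(m+1)\times p$ standard Gaussian matrix and $y$ is an independent unit vector. By rotation invariance, the law of (2.1) does not depend on $y$. Take $y$ to be the first basis vector, and split $X$ into its first row $z$ and the remaining $m\times p$ matrix $W$. For $s\le m$,

$$
\frac{\hat R_n}{(1-\hat R_n^2)^{1/2}}\overset d=F=F(z,W):=\max_{x\in T}\frac{z\cdot x}{|Wx|}.\tag{2.2}
$$

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The $j$th block of $v\in\mathbb R^p$ is $v_{[j]}\in\mathbb R^q$. The monic Hermite polynomials are $\mathrm{He}_k$, and $\mathcal W_2$ is the quadratic Wasserstein distance. Positive constants $c,C$ may change from line to line.

## 3. Distributions in the proportional regime

### 3.1. Asymptotic normality

**Theorem 3.1.** *Let Conditions 2.1 and 2.2 hold. There are constants $r\in[\sqrt\rho,1)$ and $\sigma>0$, depending only on $(\gamma,\rho,\Sigma_0)$, such that $\mathbb E\hat R_n\to r$ and*

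$$
\sqrt n\,(\hat R_n-\mathbb E\hat R_n)\overset d\longrightarrow N(0,\sigma^2).
$$

**Remark 3.1.** We do not give a formula for $r$, nor claim that it can replace $\mathbb E\hat R_n$ as the centering. Neither is needed for inference, as Section 5.1 shows.

For independent covariates, the variance can be expressed through the selected coefficients. Standardize $\boldsymbol\varepsilon$ to have sum zero and squared norm $n$. Let $\hat\alpha$ be the least squares coefficient vector of the best subset, fitted with an intercept. Let $z=n^{-1/2}\mathbb X^{\mathrm T}\boldsymbol\varepsilon$ be the vector of marginal scores.

**Proposition 3.1.** *In Theorem 3.1, let $\Sigma=I_p$. For each $k\ge0$, the sum $p^{-1/2}\sum_j\hat\alpha_j\mathrm{He}_k(z_j)$ converges in probability to a constant $c_k$. Put $\mathcal C(x)=\sum_kc_k^2x^k/k!$. The equation $x=1+\mathcal C(x)$ has a smallest solution $x_*\in[1,\infty)$, and*

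$$
\sigma^2=\frac{(1-r^2)^2}{r^2}\left\{\int_0^{x_*}\mathcal C(x)\,dx-\frac{(x_*-1)^2}{2}\right\}.
$$

When $s=p$ there is no selection. In that case $r^2=\gamma$ and $\mathcal C(x)=\gamma x$, so $\sigma^2=(1-\gamma)/2$. This agrees with the classical beta law of $R^2$.

### 3.2. The corrected multiplier bootstrap

Draw $\xi\sim N(0,I_n)$ independently of the data. Let $R_n^\sharp$ be the statistic (1.1) with $\xi$ in place of $\boldsymbol\varepsilon$, and set

$$
G_n(t)=\mathbb P(\hat R_n\le t),\qquad \hat G_n(t)=\mathbb P(R_n^\sharp\le t\mid\mathbb X).
$$

This is the corrected bootstrap of Fan, Shao and Zhou (2018), with centered multipliers. Their statistic $n^{-1/2}R_n^{\mathrm{CMB}}$ differs from $R_n^\sharp$ by a factor $1-O_{\mathbb P}(1/n)$, so the next theorem applies to it as well.

**Theorem 3.2.** *Under Conditions 2.1 and 2.2, $\sup_t|\hat G_n(t)-G_n(t)|\to0$ in probability.*

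**Remark 3.2.** The map $y\mapsto\arccos R(X,y)$ is even and 1-Lipschitz on the sphere. By the Poincaré inequality for even functions, its variance is at most $1/\{2(m+1)\}$. The two theorems therefore give $\sigma^2\le(1-r^2)/2$. Thus the limiting variance after selection is at most that of a fixed model with the same limiting correlation.

## 4. Extension to arbitrary covariance matrices

Rotation invariance gives $\mathbb E\hat G_n=G_n$ for every $\Sigma$, as in the theory of rotation tests [Langsrud (2005)]. It does not imply that $\hat G_n$ is close to $G_n$. The next result shows that it is, with no eigenvalue condition on $\Sigma$.

**Theorem 4.1.** *Let Condition 2.1 hold, and put $L=s\log(ep/s)+\log n$. For an absolute constant $C$,*

$$
\sup_t\mathbb E|\hat G_n(t)-G_n(t)|^2\le C\,\frac Ln,\qquad
\mathbb E\sup_t|\hat G_n(t)-G_n(t)|\le C\Big(\frac Ln\Big)^{1/3}.
$$

**Proposition 4.1.** *There are absolute constants $c,C>0$ with the following property. Let Condition 2.1 hold with $s=1$ and $C\log n\le\log p\le cn$. Then every estimator $\tilde G$ based on the data satisfies*

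$$
\sup_\Sigma\sup_t\mathbb E|\tilde G(t)-G_n(t)|^2\ge c\,(\log p)/n.
$$

In particular, for $s=1$ no method is uniformly consistent once $\log p$ is a small fixed multiple of $n$.

## 5. Applications to inference

### 5.1. Testing a discovery with few replications

Every bootstrap replication requires a best subset search. A rank test at level $\alpha$ needs at least $1/\alpha-1$ of them. Asymptotic normality removes this requirement.

**Corollary 5.1.** *Let Conditions 2.1 and 2.2 hold, and fix $B\ge2$. Let $\bar R$ and $S^2$ be the sample mean and variance of $B$ replications of $R_n^\sharp$. Then*

$$
\frac{\hat R_n-\bar R}{S\sqrt{1+1/B}}\overset d\longrightarrow t_{B-1}.
$$

The resulting test has asymptotically exact size at any fixed level. It uses no knowledge of the blocks, of $\Sigma_0$, or of the noise law. It does require exact best subsets.

### 5.2. Adding variables to a given model

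Suppose that $Y=\mathbf X_{S_0}^{\mathrm T}\beta^*+\varepsilon$ for a prespecified set $S_0$. Project the response and the other covariates off the intercept and the columns in $S_0$. This produces (2.1) with sample size $n-|S_0|$ and with the Schur complement of $\Sigma_{S_0S_0}$ as covariance matrix. If $\Sigma$ is nonsingular and $n-|S_0|\ge4$, Theorem 4.1 therefore also covers the largest partial correlation attainable with $s$ additional variables.

## 6. Proofs

Section 6.1 collects three lemmas. Sections 6.2–6.4 carry out the three steps described in the introduction. The remaining subsections finish the proofs.

### 6.1. Technical lemmas

Put $\lambda=m^{-1/2}\min_{x\in T}|Wx|$ and $f=\sqrt mF$. Let $\beta$ be a maximizer in (2.2), rescaled so that $u=W\beta/\sqrt m$ is a unit vector.

**Lemma 6.1.** *Under Condition 2.2, each fixed moment of $1/\lambda$, $F$ and $|\beta|$ is bounded for large $n$. The function $f$ lies in the Gaussian Sobolev space $W^{1,2}$, and almost surely*

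$$
f=z\cdot\beta,\qquad\nabla_zf=\beta,\qquad\nabla_Wf=-Fu\beta^{\mathrm T}.\tag{6.1}
$$

*Consequently $\operatorname{Var}f\le\mathbb E|\nabla f|^2\le C$.*

*Proof.* The set $T$ is a union of at most $2^p$ unit spheres of $s$-dimensional subspaces. The least singular value of an $m\times s$ standard Gaussian matrix is below $t\sqrt m$ with probability at most $\{emt/(m-s+1)\}^{m-s+1}$ [Halko, Martinsson and Tropp (2011), Proposition A.3]. Hence $\mathbb P(\lambda\le t)\le(Ct)^{m-s+1}$. The moment bounds follow from $|\beta|\le1/\lambda$ and $F\le|z|/(\sqrt m\lambda)$.

The function $f$ is locally Lipschitz off $\{\lambda=0\}$. This algebraic set has codimension at least two, so almost every coordinate line avoids it. At a point of differentiability, $f$ has the same gradient as the smooth minorant obtained by freezing a maximizer. This proves (6.1), and also shows that $\beta$ is almost surely unique. ∎

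The next lemma is a leave-one-out bound in the spirit of Devroye and Wagner (1979). It holds for any symmetric compact $T$. Let $F^\sharp=R_n^\sharp/\{1-(R_n^\sharp)^2\}^{1/2}$, and let $W'$ be $W$ without its first row.

**Lemma 6.2.** *If $|\phi|\le1$ and $\Theta=\phi(F)$, then*

$$
\operatorname{Var}\mathbb E\{\phi(F^\sharp)\mid\mathbb X\}\le2\operatorname{Var}\mathbb E(\Theta\mid W)+2\,\mathbb E\operatorname{Var}(\Theta\mid z,W')+2/m.
$$

*Proof.* Let $\Theta_i$ be $\Theta$ with row $i$ of $X$ in the role of $z$, and let $\bar\Theta$ be the average of the $\Theta_i$. The conditional expectation on the left is the Haar average of $\bar\Theta(OX)$ over orthogonal $O$. Its variance is therefore at most $\operatorname{Var}\bar\Theta$.

Let $E_i$ integrate out row $i$, and put $D_i=\mathrm{Id}-E_i$. The average of the $E_i\Theta_i$ has variance at most $\operatorname{Var}\mathbb E(\Theta\mid W)$. The $D_i$ are commuting orthogonal projections, so for $i\ne j$,

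$$
\mathbb E(D_i\Theta_i\,D_j\Theta_j)=\mathbb E(D_iD_j\Theta_i\,D_jD_i\Theta_j)\le\mathbb E(D_2\Theta_1)^2.
$$

Thus the average of the $D_i\Theta_i$ has second moment at most $\mathbb E\operatorname{Var}(\Theta\mid z,W')+1/m$. ∎

The third lemma evaluates the cost of one row. Let $g_l$, $l\ge1$, be independent centered Gaussian processes on a Euclidean unit sphere, with covariances $(x\cdot x')^l$. For $t\in[0,3]^{\mathbb N}$, put

$$
g=\sum_{l\ge1}2^{-l}t_lg_l.\tag{6.2}
$$

Let $\mu$ be an independent nonzero random measure on a fixed finite subset of the sphere. For $\omega>0$, set $\varphi=\log\int e^{\omega g}d\mu$. Write $\langle\cdot\rangle$ for the average over independent samples $x^1,x^2,\dots$ from $e^{\omega g-\varphi}\mu$, and put $Q_{jk}=x^j\cdot x^k$. Here $\mathbb E$ keeps $t$ fixed, while $\mathbb E_t$ averages over i.i.d. $t_l$ uniform on $[1,2]$.

**Lemma 6.3.** *Suppose that $\mathbb E|\varphi-\mathbb E\varphi|\le\omega^{3/2}$ for every $t$. Let $w$ be an independent standard Gaussian vector. As $\omega\to\infty$,*

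$$
\mathbb E_t\left|\mathbb E\log\big\langle e^{-(w\cdot x)^2/(2\kappa)}\big\rangle+\frac12\int_0^1\frac{d\tau}{\kappa+1-\mathbb E\langle\tau\vee Q_{12}\rangle}\right|\to0,\tag{6.3}
$$

*uniformly in $\mu$, in the dimension, and in $\kappa$ in a compact subset of $(0,\infty)$.*

*Proof.* We use the following facts from Panchenko (2013, Chapter 2). Suppose that a jointly exchangeable, positive semidefinite array $Q$ with unit diagonal satisfies the Ghirlanda–Guerra identities

$$
k\,\mathbb E(\chi Q_{1,k+1}^l)=\mathbb E\chi\,\mathbb EQ_{12}^l+\sum_{j=2}^k\mathbb E(\chi Q_{1j}^l)\tag{6.4}
$$

for all $k\ge2$, $l\ge1$ and bounded continuous functions $\chi$ of $(Q_{ij})_{i,j\le k}$.

- Then $Q_{12}\ge0$. The law of $Q$ is determined by the law of $Q_{12}$, and depends continuously on it.
- Every law with support $0=\tau_0<\dots<\tau_k=1$ arises in this way from a Ruelle probability cascade. Put $\zeta_j=\mathbb P(Q_{12}\le\tau_j)$. For the cascade, $\mathbb E\log\langle e^{\Upsilon_k(w\cdot x)}\rangle=\Upsilon_0(0)$, where, with $Z$ standard normal,

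$$
\Upsilon_j(v)=\zeta_j^{-1}\log\mathbb E\exp\big\{\zeta_j\Upsilon_{j+1}\big(v+\sqrt{\tau_{j+1}-\tau_j}\,Z\big)\big\}.
$$

For a cascade, let $D(\tau)=\kappa+1-\mathbb E(\tau\vee Q_{12})$. Then $D(1)=\kappa$ and $D'=-\zeta_j$ on $(\tau_j,\tau_{j+1})$. Starting from $\Upsilon_k(v)=-v^2/(2\kappa)$, Gaussian integration gives

$$
\Upsilon_j(v)=-\frac{v^2}{2D(\tau_j)}-\frac12\int_{\tau_j}^1\frac{d\tau}{D(\tau)}.
$$

So the expression inside the absolute value in (6.3) vanishes for cascades.

That expression is continuous in $\kappa$ and in the law of $Q$. Indeed, $Y=\langle e^{-(w\cdot x)^2/(2\kappa)}\rangle\in(0,1]$ satisfies

$$
\mathbb EY^k=\mathbb E\big\langle\det\{I_k+(Q_{ij})_{i,j\le k}/\kappa\}^{-1/2}\big\rangle,\qquad \mathbb E\log^2Y\le3/(4\kappa^2),
$$

where the last bound is Jensen's inequality. The expression therefore tends to zero whenever the arrays converge in law to a solution of (6.4).

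It remains to obtain (6.4), which is done by the standard perturbation argument. Differentiating in $t_l$ gives

$$
\varphi'=2^{-l}\omega\langle g_l\rangle,\qquad \varphi''=4^{-l}\omega^2\langle(g_l-\langle g_l\rangle)^2\rangle,\qquad 0\le\mathbb E\varphi'\le2\omega^2,
$$

where the last bound comes from Gaussian integration by parts. Hence $\mathbb E_t\mathbb E\langle(g_l-\langle g_l\rangle)^2\rangle\le C_l$. Comparing the convex functions $\varphi$ and $\mathbb E\varphi$ through difference quotients of step $\delta\le1$ gives

$$
\mathbb E_t\mathbb E|\varphi'-\mathbb E\varphi'|\le4\delta\omega^2+3\omega^{3/2}/\delta.
$$

Take $\delta=\omega^{-1/4}$. Then $\Delta_l=\omega^{-1}\mathbb E\langle|g_l-\mathbb E\langle g_l\rangle|\rangle$ satisfies $\mathbb E_t\Delta_l\le C_l\omega^{-1/4}$. Integration by parts in $\mathbb E\langle\chi g_l(x^1)\rangle$ shows that the two sides of (6.4) differ by at most $2^l\|\chi\|_\infty\Delta_l$.

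Suppose that (6.3) failed along a sequence. Its integrand is bounded, so we could choose $t$ along that sequence with the integrand bounded away from zero and with $\Delta_l\to0$ for every $l$. A subsequential limit of the arrays would satisfy (6.4), a contradiction. ∎

### 6.2. A product inequality

For a nonempty set $A$ of unit vectors, put $e_m(A)=m^{-1/2}\,\mathbb E\inf_{x\in A}|Wx|$, where $W$ is standard Gaussian with $m$ rows.

**Proposition 6.1.** *Fix $\Gamma>0$. As $m\to\infty$,*

$$
e_{Km}\big(K^{-1/2}(A_1\times\dots\times A_K)\big)\le\frac1K\sum_{i=1}^Ke_m(A_i)+o(1),
$$

*uniformly in $K\ge1$, $p\le\Gamma m$ and nonempty $A_1,\dots,A_K\subset\mathbb S^{p-1}$.*

*Proof.* Fix $\epsilon\in(0,1)$. Replace each $A_i$ by an $\epsilon$-net in $A_i$ of size at most $(3/\epsilon)^p$. This cannot decrease the left side, and it increases the right side by at most $\epsilon(1+\sqrt\Gamma)$. Let $e_0$ be the new left side, let $e_i=e_m(A_i)\le1$, and let $\bar e$ be the average of $e_1,\dots,e_K$. Put

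$$
M=Km,\qquad \delta=\frac{\epsilon}{2\Gamma\log(3/\epsilon)+4},\qquad\kappa_i=\delta(e_i+\epsilon)\ \ (i\ge1),\qquad\kappa_0=\delta(\bar e+\epsilon).
$$

For $(x_1,\dots,x_K)\in\prod A_i$, write $x_0=K^{-1/2}(x_1,\dots,x_K)$. A *row of type $i$* is a factor $\exp\{-(w\cdot x_i)^2/(2\kappa_i)\}$ with its own standard Gaussian vector $w$.

Take $M$ independent rows. The first $k$ have type $0$, and the others have independent uniform types in $\{1,\dots,K\}$. Multiply their product by

$$
\exp\Big\{M^{2/5}g^{(0)}(x_0)+m^{1/4}\sum_{i=1}^Kg^{(i)}(x_i)\Big\},
$$

where the $g^{(i)}$ are independent processes of the form (6.2), each with its own random parameter $t^{(i)}$. Let $Z_k$ be the average of the result over $\prod A_i$.

*Step 1: Changing one row.* Let $\langle\cdot\rangle$ be the Gibbs average with row $k$ omitted. Then

$$
\mathbb E\log Z_k-\mathbb E\log Z_{k-1}=V_0-\frac1K\sum_{i=1}^KV_i,\qquad V_i=\mathbb E\log\big\langle e^{-(w\cdot x_i)^2/(2\kappa_i)}\big\rangle.
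$$

Define $D_i(\tau)=\kappa_i+1-\mathbb E\{\langle\tau\vee(x_i^1\cdot x_i^2)\rangle\mid t^{(0)}\}$.

For $i\ge1$, apply Lemma 6.3 to the marginal of $x_i$, conditionally on everything except $g^{(i)}$ and $t^{(i)}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\varphi\le3\omega^2$ with $\omega=m^{1/4}$, so the hypothesis holds. Jensen's inequality for $D\mapsto1/D$ then yields

$$
V_i\le-\frac12\,\mathbb E\int_0^1\frac{d\tau}{D_i(\tau)}+o(1).
$$

For $i=0$, apply the lemma with only $t^{(0)}$ fixed. By Jensen's inequality, one row changes $\varphi$ by $O(1)$ in $L^2$. One block perturbation changes it by an amount $Y$ with $\mathbb Ee^{\pm Y}\le e^{\sqrt m}$, so $\mathbb EY^2=O(m)$. The conditional variance due to $g^{(0)}$ is at most $3M^{4/5}$. The Efron–Stein inequality gives $\operatorname{Var}\varphi=O(M)$, and the hypothesis holds with $\omega=M^{2/5}$. Thus

$$
V_0=-\frac12\,\mathbb E\int_0^1\frac{d\tau}{D_0(\tau)}+o(1).
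$$

The overlap $x_0^1\cdot x_0^2$ is the average of the overlaps $x_i^1\cdot x_i^2$, and $\kappa_0$ is the average of the $\kappa_i$. Convexity of the maximum gives $D_0\ge K^{-1}\sum_iD_i$, and so $1/D_0\le K^{-1}\sum_i1/D_i$. For large $m$, every increment is therefore at least $-1$, and

$$
\mathbb E\log Z_M\ge\mathbb E\log Z_0-M.
$$

*Step 2: The endpoints.* By Jensen's inequality, the perturbation raises $\mathbb E\log Z_k$ by an amount between $0$ and $M^{4/5}+K\sqrt m=o(M)$. Hence

$$
\mathbb E\log Z_M\le-Me_0^2/(2\kappa_0)+o(M).
$$

In $Z_0$, the number $m_i$ of rows of type $i$ satisfies $\mathbb E|m_i-m|\le\sqrt m$. With $m$ rows, the minimal sum of squares over $A_i$ has mean at most $me_i^2+1$. Each further row adds at most one to this mean. Therefore

$$
\mathbb E\log Z_0\ge-M\Gamma\log(3/\epsilon)-\sum_{i=1}^K\frac{me_i^2+2\sqrt m}{2\kappa_i}.
$$

Combine the last three displays and multiply by $2\delta/M$. For large $m$,

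$$
\frac{e_0^2}{\bar e+\epsilon}\le\bar e+2\delta\{\Gamma\log(3/\epsilon)+2\}=\bar e+\epsilon.
$$

Thus $e_0\le\bar e+\epsilon$. All error terms were uniform in $K$ and in the sets. ∎

### 6.3. A law of large numbers for the selected coefficients

**Proposition 6.2.** *Under Condition 2.2, $F$ converges to a constant $F_*\ge\{\rho/(1-\rho)\}^{1/2}$. For every polynomial map $\psi:\mathbb R^q\to\mathbb R^q$,*

$$
B_\psi:=N^{-1/2}\sum_{j=1}^N\beta_{[j]}\cdot\psi(z_{[j]})\longrightarrow b(\psi),
$$

*where $b(\psi)$ is a constant. Both limits hold in every $L^k$, $k<\infty$, and depend on the model only through $(\gamma,\rho,\Sigma_0)$.*

*Proof.* For deterministic $v\in\mathbb R^p$, put $\bar F(v)=\bar F_{m,N,s}(v)=\mathbb EF(v,W)$. This is a seminorm, invariant under permutations of the blocks, and $\bar F(v)\le C|v|/\sqrt m$. It is therefore a $\mathcal W_2$-Lipschitz function of the empirical law of the blocks of $v$. If $|v|=O(\sqrt m)$, the proof of Lemma 6.1 gives $\operatorname{Var}F(v,W)=O(1/m)$.

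*Step 1: Combining systems.* We claim that, uniformly in $K$ and in $|v^i|\le C\sqrt m$,

$$
\bar F_{Km,KN,Ks}(v^1,\dots,v^K)\ge\min_i\bar F_{m,N,s}(v^i)-o(1).\tag{6.5}
$$

Let $A(v,a)=\{x\in T:v\cdot x\ge a\sqrt m\}$. Only $O(\sqrt m)$ values $a\in m^{-1/2}\{0,1,2,\dots\}$ give a nonempty set, and each such set has $e_m(A(v,a))\ge\mathbb E\lambda\ge c$. By Gaussian concentration, with probability tending to one all these sets satisfy

$$
m^{-1/2}\min_{x\in A(v,a)}|Wx|\ge e_m(A(v,a))-m^{-1/4}.
$$

Round down $v\cdot x$ at a maximizer for $F(v,W)$. Since $F(v,W)$ concentrates, there is a deterministic $a$ with $a/e_m(A(v,a))\ge\bar F(v)-o(1)$.

Choose such an $a_i$ for each $v^i$. Let $\bar a$ and $\bar e$ be the averages of the $a_i$ and of the $e_m(A(v^i,a_i))$. Every $x\in K^{-1/2}\prod_iA(v^i,a_i)$ is feasible for the large system, and satisfies $(v^1,\dots,v^K)\cdot x\ge\bar a\sqrt{Km}$. By Jensen's inequality and Proposition 6.1, the left side of (6.5) is at least $\bar a/(\bar e+o(1))$. This proves (6.5).

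*Step 2: Existence of a limit.* Let $v$ have i.i.d. blocks with a fixed law $\nu$ of finite second moment. We first show that changing $m,N,s$ by factors $1+o(1)$ changes $\mathbb E\bar F(v)$ by $o(1)$.

It suffices to treat $m'\ge m$, $N'\le N$ and $s'\le s$, in which case the optimum can only decrease. From a unit maximizer, delete $N-N'$ randomly chosen blocks, and then keep the $s'$ coefficients of largest absolute value. This moves it by $o_{\mathbb P}(1)$. The new rows add $o_{\mathbb P}(m)$ to its squared denominator. Since $|v|+\|W\|=O_{\mathbb P}(\sqrt m)$ and $1/\lambda=O_{\mathbb P}(1)$, the ratio changes by $o_{\mathbb P}(1)$. Boundedness in $L^2$ gives the claim.

Now suppose that $\mathbb E\bar F(v)$ has limits $\ell$ and $\ell'$ along two sequences $(m,N,s)$ and $(m',N',s')$ with the same $(\gamma,\rho)$. Thin the second sequence so that $K=\lfloor m'/m\rfloor\to\infty$. Apply (6.5) to $K$ copies of one vector whose empirical law tends to $\nu$ in $\mathcal W_2$. The Lipschitz property and the preceding paragraph give $\ell'\ge\ell$. By symmetry, $\ell'=\ell$.

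Write $\mathcal F(Y)$ for the limit, where $Y\sim\nu$. Then $F(v,W)\to\mathcal F(Y)$ in probability whenever $v$ is independent of $W$ and its empirical law tends to $\nu$ in $\mathcal W_2$. The functional $\mathcal F$ is homogeneous, convex in the random vector $Y$, and $\mathcal W_2$-Lipschitz in its law. By (6.5) with $K=2$, an equal mixture $Y$ of $Y_1$ and $Y_2$ satisfies

$$
\mathcal F(Y)\ge\min\{\mathcal F(Y_1),\mathcal F(Y_2)\}.\tag{6.6}
$$

Let $Z\sim N(0,I_q)$ and $F_*=\mathcal F(Z)$. A single fixed subset gives $F_*^2\ge\rho/(1-\rho)$.

*Step 3: Differentiability.* Let $\eta$ be an independent random sign. For every $\chi$ with $\mathbb E|\chi(Z)|^2<\infty$,

$$
\mathcal W_2\big(Z+\epsilon\eta\chi(Z),\,Z\big)=o(\epsilon)\qquad(\epsilon\downarrow0).\tag{6.7}
$$

By $L^2$ approximation, it suffices to prove this for smooth $\chi$ with compact support. The density of $Z+\epsilon\eta\chi(Z)$ relative to $N(0,I_q)$ is then smooth and even in $\epsilon$, and equals one outside a fixed compact set. So it is $1+O(\epsilon^2)$ uniformly. The inequality $\mathcal W_2^2\le2\,\mathrm{KL}$ of Talagrand (1996) bounds the distance by $O(\epsilon^2)$.

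Consider the convex function $\Lambda(\epsilon)=\mathcal F(Z+\epsilon\psi(Z))$. Write the right and left derivatives of $\log\Lambda$ at zero as $d+a$ and $d-a$, where $a\ge0$. In $L^2$,

$$
Y_\epsilon:=\frac{F_*}{\Lambda(\eta\epsilon)}\{Z+\eta\epsilon\psi(Z)\}=(1-a\epsilon)\big[Z+\eta\epsilon\{\psi(Z)-dZ\}\big]+o(\epsilon).
$$

Both components of this mixture have value $F_*$. By (6.6) and (6.7),

$$
F_*\le\mathcal F(Y_\epsilon)=(1-a\epsilon)F_*+o(\epsilon).
$$

Hence $a=0$, and $\Lambda$ is differentiable at zero.

Finally, apply $\psi$ to $z$ block by block. Freezing $\beta$ gives

$$
F(z\pm\epsilon\psi(z),W)\ge F\pm\epsilon\sqrt{N/m}\,B_\psi.
$$

Let $n\to\infty$ and then $\epsilon\downarrow0$. It follows that $\sqrt{N/m}\,B_\psi\to\Lambda'(0)$ in probability. Lemma 6.1 upgrades both limits to $L^k$. ∎

From $f=z\cdot\beta$ and the symmetry $z\mapsto-z$, we also obtain

$$
b(\mathrm{id})=F_*\sqrt{q/\gamma},\qquad b(\psi)=0\ \text{ for constant }\psi.\tag{6.8}
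$$

### 6.4. Hermite coefficients

A *diagram* $H$ is a finite multiset of positions in the array $(z,W)$. Let $h_H$ be the product of $\mathrm{He}_k(\text{entry})$ over its distinct positions, where $k$ is the multiplicity. Put $H!=\mathbb Eh_H^2$. Gaussian integration by parts reads

$$
\mathbb E(\Theta h_{H+e})=\mathbb E\{(\partial_e\Theta)h_H\}.
$$

Call the positions in $z$ *legs* and those in $W$ *edges*. The *vertices* of $H$ are the rows of $W$ and the column blocks that contain one of its positions. An edge joins its row to its block. Thus $H$ is a bipartite multigraph with legs attached to the block vertices. Two parallel edges count as a cycle.

If $H$ has $v$ block vertices and $v'$ row vertices, set

$$
n_H=N^{v/2}m^{v'/2},\qquad[\Theta]_H=n_H\,\mathbb E(\Theta h_H).
$$

Under permutations of the blocks and of the rows of $W$, the orbit of $H$ has $(1+o(1))n_H^2/\mathrm{aut}(H)$ elements. Here $\mathrm{aut}(H)$ counts the vertex permutations that fix $H$.

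Let $\Xi$ be an invariant scalar, or an equivariant array indexed by rows, blocks or row–block pairs. If the index $\iota$ consists of vertices of $H$, Bessel's inequality over the orbit gives

$$
n_H|\mathbb E(\Xi_\iota h_H)|\le C_H(\mathbb E|\Xi|^2)^{1/2}.\tag{6.9}
$$

If $\Theta_1,\Theta_2$ are invariant and have gradients bounded in $L^2$, Parseval's identity gives, for each fixed $k$,

$$
\operatorname{Cov}(\Theta_1,\Theta_2)=\sum_{1\le|H|\le k}\frac{[\Theta_1]_H[\Theta_2]_H}{\mathrm{aut}(H)\,H!}+o(1)+O(1/k).\tag{6.10}
$$

The sum is over orbits. The last term is uniform in $n$, because the degrees above $k$ carry variance at most $\mathbb E|\nabla\Theta_i|^2/k$.

**Lemma 6.4.** *Let Condition 2.2 hold. Let $\phi$ be smooth, with bounded derivatives of every positive order. Put $\Theta^{(k)}=\phi^{(k)}(f-\mathbb Ef)$, $\Theta=\Theta^{(0)}$ and $\Theta'=\Theta^{(1)}$. For each diagram $H$ with $k$ connected components, there is a constant $a_H$, independent of $\phi$, such that*

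$$
[\Theta]_H=a_H\,\mathbb E\Theta^{(k)}+o(1).
$$

*Moreover, $a_H=0$ if $H$ has a row of degree other than two, has a cycle, or is nonempty and has no legs.*

*Proof.* All the coefficients $[\Theta]_H$ are bounded, by (6.9).

*Step 1: Rows of degree other than two.* Let row $i$ carry the edges $e_1,\dots,e_d$, and let $i'$ be an unused row. The coefficients $\mathbb E(\Theta h_H)$ of a given degree form a tensor that is invariant under rotations of the rows of $W$. Move $e_1$ to row $i'$, rotate the plane of rows $i,i'$, and differentiate at angle zero. This gives

$$
\mathbb E(\Theta h_H)=\sum_{l=2}^d\mathbb E(\Theta h_{H_l}),
$$

where $H_l$ is obtained by moving both $e_1$ and $e_l$ to row $i'$. If $d=1$, the sum is empty. If $d\ge3$, each $H_l$ has one more vertex than $H$, so $[\Theta]_H=O(m^{-1/2})$.

*Step 2: Cycles.* We use a trace bound of the kind developed for graph matrices [Ahn, Medarametla and Potechin (2016)]. Let the edge $e$, from row $i$ to block $j$, lie on a cycle. Then $H'=H-e$ has the same vertex set $V$, and it still contains a path from $i$ to $j$.

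Give each vertex its own pool of $\lfloor cm\rfloor$ rows or blocks, with the pools disjoint. Let $\pi$ range over the maps that send each vertex into its pool, and define

$$
U_{i'j'}=\sum_{\pi:\ \pi(i)=i',\ \pi(j)=j'}h_{\pi H'}.
$$

By (6.1), the matrix $\nabla_W\Theta$ has rank at most one. Symmetry and integration by parts give

$$
\lfloor cm\rfloor^{|V|}\,|\mathbb E(\Theta h_H)|\le C\,\mathbb E(F|\beta|\,\|U\|)\le C\{\mathbb E\operatorname{tr}(UU^{\mathrm T}UU^{\mathrm T})\}^{1/4}.
$$

The trace is a sum of products $\prod_{l=1}^4h_{\pi_lH'}$, each with bounded expectation. Every vertex partitions $\{1,2,3,4\}$ according to which of the $\pi_l$ agree on it. The partition at $j$ is $\{12|34\}$ or coarser. The partition at $i$ is $\{14|23\}$ or coarser.

A product has mean zero if some Gaussian entry occurs in only one factor. In a term with nonzero mean, therefore, no vertex partition has a singleton, and adjacent vertices cannot carry different pairings. Some vertex on the path from $i$ to $j$ must then carry the partition with a single class. This leaves $O(m^{2|V|-1})$ terms, so $[\Theta]_H=O(m^{-1/4})$.

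*Step 3: Removing a leaf.* Now let $H$ be a forest with at least one edge, whose rows all have degree two. It has a leaf block $j$, joined through a row $i$ to a column $l$ in another block. Write

$$
h_H=\{W_{i[j]}\cdot\psi(z_{[j]})\}\,W_{il}\,h_{H_0},
$$

where $H_0$ involves neither $i$ nor $j$, and $\psi$ is a Hermite product times a basis vector of $\mathbb R^q$. Let $H_*$ be $H_0$ with one more leg at column $l$. We prove that

$$
[\Theta]_H=\theta\,b(\psi)\,[\Theta]_{H_*}+o(1),\qquad\theta=-\frac{F_*}{1+F_*^2}.\tag{6.11}
$$

For any polynomial map $\chi:\mathbb R^q\to\mathbb R^q$, define

$$
J(\chi)=n_{H_*}\sqrt{mN}\;\mathbb E\big[\Theta\,\{W_{i[j]}\cdot\chi(z_{[j]})\}W_{il}h_{H_0}\big],\qquad A=n_{H_*}\sqrt m\;\mathbb E(\Theta'u_iW_{il}h_{H_0}).
$$

Both are bounded by (6.9), and $[\Theta]_H=J(\psi)$. The value of $J(\chi)$ is the same for every block $j$ that is not a vertex of $H_*$.

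First integrate by parts in $W_{i[j]}$, using (6.1), and average over these $j$:

$$
J(\chi)=-n_{H_*}\sqrt m\;\mathbb E(\Theta'Fu_iB_\chi W_{il}h_{H_0})+o(1).
$$

To form $B_\chi$, we added the finitely many blocks of $H_*$. Each contributes $O(N^{-1/2}\log^CN)$, by (6.9) with $\Xi_{ij}=\Theta'Fu_i\,\beta_{[j]}\cdot\chi(z_{[j]})$. Next apply (6.9) with $\Xi_i=\Theta'u_i\{FB_\chi-F_*b(\chi)\}$. Proposition 6.2 gives

$$
J(\chi)=-F_*b(\chi)A+o(1).\tag{6.12}
$$

For $\chi=\mathrm{id}$, we may instead integrate by parts in $z_{[j]}$. Average over the same $j$ and use $(W\beta)_i=\sqrt m\,u_i$:

$$
J(\mathrm{id})=\sqrt{m/N}\,\Big\{A-n_{H_*}\sum_{l'}\mathbb E(\Theta'\beta_{l'}W_{il'}W_{il}h_{H_0})\Big\}+o(1).
$$

Here $l'$ runs over the columns in the blocks of $H_*$. Note that $\Theta'\beta_{l'}=\partial\Theta/\partial z_{l'}$, and that $W_{il'}W_{il}$ is a Hermite product plus the constant $\mathbf 1\{l'=l\}$. The Hermite product gives the coefficient of a diagram with one more vertex than $H_*$, so it contributes $O(m^{-1/2})$. The constant gives $[\Theta]_{H_*}$. Thus

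$$
J(\mathrm{id})=\sqrt{q/\gamma}\,\big(A-[\Theta]_{H_*}\big)+o(1).
$$

Comparison with (6.12) and (6.8) shows that $A=[\Theta]_{H_*}/(1+F_*^2)+o(1)$. Substituting this in (6.12) proves (6.11). The diagram $H_*$ has as many components as $H$.

*Step 4: Removing an isolated block.* If $H$ is nonempty and has no edges, let $H_0$ be $H$ without one of its blocks $j$. Integration by parts in one leg at $j$ gives

$$
\mathbb E(\Theta h_H)=\mathbb E\big[\Theta'\{\beta_{[j]}\cdot\psi(z_{[j]})\}h_{H_0}\big].
$$

Here $\psi$ is the Hermite product of the remaining legs at $j$, times the basis vector of the removed leg. Averaging over $j$ as in Step 3 gives

$$
[\Theta]_H=b(\psi)\,[\Theta']_{H_0}+o(1).\tag{6.13}
$$

The stated formula now follows by induction on the number of vertices, starting from $[\Theta]_\emptyset=\mathbb E\Theta$. If the forest in Step 3 has no legs, then $\psi$ is constant, and $a_H=0$ by (6.8). ∎

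### 6.5. Proofs of Theorem 3.1 and Proposition 3.1

Put $\bar f=f-\mathbb Ef$. By Lemma 6.4 with $\phi(x)=x$, the coefficient $[\bar f]_H$ tends to $a_H$ if $H$ is connected, and to zero otherwise. Define

$$
\sigma_0^2=\sum_{H\ \text{connected}}\frac{a_H^2}{\mathrm{aut}(H)\,H!}.
$$

Since $\mathbb E|\nabla f|^2\le C$, this sum is finite, even with each term multiplied by $|H|$. It is positive: by (6.13), the constants $a_H$ of the $q$ diagrams consisting of one double leg add up to $b(\mathrm{id})>0$.

Apply (6.10) to $\bar f$ and $\phi(\bar f)$. Letting $n\to\infty$ and then $k\to\infty$ gives

$$
\mathbb E\{\bar f\phi(\bar f)\}-\sigma_0^2\,\mathbb E\phi'(\bar f)\to0.
$$

The variables $\bar f$ are bounded in $L^2$. Taking sines and cosines for $\phi$, we see that the characteristic function $\Psi$ of any subsequential limit solves $\Psi'(t)=-\sigma_0^2t\Psi(t)$. Hence $\bar f\to N(0,\sigma_0^2)$ in law.

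The map $x\mapsto x/\sqrt{1+x^2}$ has a bounded second derivative. Its linearization at $\mathbb EF$ therefore has error $O(1/n)$ in $L^1$. By (2.2), Theorem 3.1 follows with

$$
r=F_*/\sqrt{1+F_*^2},\qquad\sigma^2=(1-r^2)^3\sigma_0^2.
$$

Now let $\Sigma=I_p$. The fitted vector has a component of length $\sqrt n\hat R_n(1-\hat R_n^2)^{1/2}$ orthogonal to the response. Hence $\hat\alpha=(|\theta|+o_{\mathbb P}(1))\beta$, where $|\theta|=r\sqrt{1-r^2}$. So the limits $c_k=|\theta|\,b(\mathrm{He}_k)$ exist.

Regard each row of a contributing diagram as a link between two columns. The diagram becomes a tree on its columns. Let $d_j$ count the links and legs at column $j$. Replacing a link by a leg preserves $d_j$, so (6.11) and (6.13) give

$$
\theta^2a_H^2=\prod_jc_{d_j-1}^2.
$$

Assign each tree the weight $\theta^2a_H^2/\{\mathrm{aut}(H)H!\}$. Let $P$ be the total weight of rooted trees whose root has one extra dangling link. Decomposing at the root and iterating over the height shows that $P$ is the least solution in $[0,\infty]$ of

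$$
P=\sum_{k,l\ge0}c_{k+l}^2\,\frac{P^k}{k!\,l!}=\mathcal C(1+P).
$$

In the same way, trees with a marked vertex have total weight $\int_0^{1+P}\mathcal C$, and trees with a marked link have total weight $P^2/2$. Both totals are finite, by the bound noted after the definition of $\sigma_0^2$. Every tree has one more vertex than it has links. Thus $\theta^2\sigma_0^2=\int_0^{1+P}\mathcal C-P^2/2$, which proves Proposition 3.1. ∎

### 6.6. Proofs of Theorem 3.2 and Corollary 5.1

Let $\Theta=\phi(\bar f)$, with $\phi$ as in Lemma 6.4 and $|\phi|\le1$. The expansion of $\mathbb E(\Theta\mid W)$ contains only diagrams without legs. By Lemma 6.4 and (6.10), its variance tends to zero. The Poincaré inequality and the symmetry of the rows give

$$
\mathbb E\operatorname{Var}(\Theta\mid z,W')\le\mathbb E|\nabla_W\Theta|^2/m\to0.
$$

By Lemma 6.2, the conditional law of $\sqrt mF^\sharp-\mathbb Ef$ given $\mathbb X$ converges weakly, in probability, to $N(0,\sigma_0^2)$. The limit is continuous, so the distribution functions converge uniformly. This proves Theorem 3.2.

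By rotation invariance, the joint law of $\hat R_n$ and its $B$ replications is the same as when $\boldsymbol\varepsilon$ is standard Gaussian. In that case the $B+1$ variables are i.i.d. given $\mathbb X$. By the two theorems, their centered and scaled versions converge jointly to independent normal variables. Corollary 5.1 follows. ∎

### 6.7. Proof of Theorem 4.1

Let $T_0$ be a finite set of unit vectors. For $\ell\in(0,\infty)^{T_0}$, put

$$
\Pi(\ell)=\mathbb P(z\cdot x\le\ell_x\text{ for all }x\in T_0).
$$

The derivative $\mu_x=\partial\Pi/\partial\ell_x$ is the Gaussian surface area of the facet with normal $x$.

**Lemma 6.5.** *For an absolute constant $C$,*

$$
\sum_x\frac{\mu_x}{1+\ell_x}\le1,\qquad\sum_{x,x'}|x\cdot x'|\,\mu_x\mu_{x'}\le C.
$$

*Proof.* The first bound is due to Nazarov (2003). The outward prisms over the facets are disjoint, and the prism over facet $x$ has measure $\mu_x\int_0^\infty e^{-\ell_xv-v^2/2}dv\ge\mu_x/(1+\ell_x)$.

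Nazarov (2003) also proved that every convex set has perimeter at most $C|A|^{1/2}$ under $N(0,A^{-1})$, where $|A|$ is the Frobenius norm. By a change of variables and continuity, this says that

$$
\Psi(A):=\sum_x\mu_x(x^{\mathrm T}Ax)^{1/2}\le C|A|^{1/2}\qquad\text{for all }A\succeq0.
$$

We combine this with a change of density in the style of Lewis (1978). Discard the $x$ with $\mu_x=0$. Let $A$ maximize $\Psi$ over $A\succeq0$, $|A|\le1$, with value $\Lambda\le C$. Each $a_x=(x^{\mathrm T}Ax)^{1/2}$ is positive, since otherwise adding $\epsilon I$ and renormalizing would gain order $\sqrt\epsilon$.

Put $B=\sum_x\mu_xxx^{\mathrm T}/a_x$. Differentiating $\Psi(A+\epsilon B)\le\Lambda(1+\epsilon|B|)^{1/2}$ at $\epsilon=0$ gives $|B|\le\Lambda$. By the Cauchy–Schwarz inequality,

$$
\sum_{x,x'}|x\cdot x'|\,\mu_x\mu_{x'}\le|B|\sum_xa_x\mu_x\le\Lambda^2.\qquad∎
$$

We turn to the theorem. We may assume $L\le cn$ for a small absolute $c$, since otherwise the bounds are trivial. The set $T$ is a union of at most $e^L$ unit spheres of subspaces of dimension at most $s$. Standard Gaussian tail bounds and a union bound show that, with probability at least $1-C/n$,

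$$
\min_{x\in T}|W'x|\ge\sqrt m/2,\qquad\max_{x\in T}z\cdot x\le C\sqrt L.\tag{6.14}
$$

Since $\hat G_n$ is unbiased, we must bound the variance of $\mathbb P(F^\sharp\le t\mid\mathbb X)$. For $t>C\sqrt{L/n}$, it is at most $\mathbb P(F>t)\le C/n$. So fix $0<t\le C\sqrt{L/n}$. By monotone convergence, we may replace $T$ by a finite symmetric subset $T_0$. We apply Lemma 6.2 with $\Theta=\mathbf 1\{F\le t\}$.

First, $\mathbb E(\Theta\mid W)=\Pi((t|Wx|)_x)$. Its gradient in $W$ is

$$
t\sum_x\mu_x\frac{Wx}{|Wx|}\,x^{\mathrm T}.
$$

By Lemma 6.5, the squared norm of this gradient is at most $Ct^2$. The Poincaré inequality gives $\operatorname{Var}\mathbb E(\Theta\mid W)\le Ct^2$.

Second, let $\Delta=\max_x\{(z\cdot x)^2-t^2|W'x|^2\}$, attained at a point $x_*$ chosen as a function of $(z,W')$. Let $w$ be the deleted row. If $\Theta\ne\mathbf 1\{\Delta\le0\}$, then $0<\Delta\le t^2(w\cdot x_*)^2$. The variable $w\cdot x_*$ is standard normal and independent of $(z,W')$.

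For $v>0$, we have $\mathbb P(\Delta\le v\mid W')=\Pi(\ell)$ with $\ell_x=(t^2|W'x|^2+v)^{1/2}$. On the first event in (6.14), Lemma 6.5 bounds its derivative in $v$:

$$
\sum_x\frac{\mu_x}{2\ell_x}\le\frac12+\frac1{t\sqrt m}.
$$

Therefore $\mathbb E\operatorname{Var}(\Theta\mid z,W')\le t^2/2+t/\sqrt m+C/n$. Lemma 6.2 now gives the first bound of the theorem.

For the second bound, apply the first at the $j/k$ quantiles of $G_n$, $1\le j<k$, and to the left limits there. Monotonicity gives

$$
\mathbb E\sup_t|\hat G_n(t)-G_n(t)|\le1/k+C\sqrt{kL/n}.
$$

Take $k=\lceil(n/L)^{1/3}\rceil$. ∎

### 6.8. Proof of Proposition 4.1

Let $X_j=aZ_0+Z_j$, with independent standard normal $Z_0,\dots,Z_p$. We compare $a=1$ with $a'=1+n^{-1/2}$. Even if $aZ_0$ is observed in each row, the two experiments have bounded Kullback–Leibler divergence. By Le Cam's two-point bound, it suffices to show that the two null distribution functions differ somewhere by $c\sqrt{(\log p)/n}$.

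In this model, (2.2) becomes $F_a=\max_j|az_0+z_j|/|aW_0+W_j|$, with independent $z_j\sim N(0,1)$ and $W_j\sim N(0,I_m)$. In the stated range of $p$, the following hold with probability at least $1-1/n$:

- $|z_0|\le\sqrt{\log p}/100$ and $\max_{j\ge1}|z_j|\ge\sqrt{\log p}$;
- $|W_j|^2\in[0.9m,1.1m]$ for all $j\ge0$;
- $|W_0\cdot W_j|\le0.1m$ for all $j\ge1$.

On this event, for $a\in[1,1.1]$, any maximizing index $j$ has $|az_0+z_j|\ge\frac12\sqrt{\log p}$. For almost every such $a$,

$$
\frac d{da}\log F_a=\frac{z_0}{az_0+z_j}-\frac{W_0\cdot(aW_0+W_j)}{|aW_0+W_j|^2}\le-\frac14.
$$

Hence $F_{a'}\le F_1-\delta$ on this event, with $\delta=c\sqrt{\log p}/n$.

Here $\mathbb P(\lambda\le t)\le p(Ct)^m$ and $F_1\le\max_{x\in T}z\cdot x/(\sqrt m\lambda)$. The gradient formula (6.1) therefore gives $\operatorname{Var}F_1\le C/n$. So some interval of length $C/\sqrt n$ contains $F_1$ with probability at least $1/2$. Some interval $(t,t+\delta]$ then contains it with probability at least $c\delta\sqrt n$. For this $t$,

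$$
\mathbb P(F_{a'}\le t)-\mathbb P(F_1\le t)\ge c\delta\sqrt n-1/n\ge c'\sqrt{(\log p)/n}.\qquad∎
$$
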